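# Two Held-Out Environments Reconcile Distribution-Free Coverage with Consistency under Stability, and One Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction rule for multi-environment data should cover a $1-\alpha$ fraction of a new environment with probability at least $1-\delta$ for every learner. It should also lose nothing when the learner happens to be stable. The corrected jackknife+ meets the first demand only by shrinking both levels. We determine how many environments must be held out at a time to meet both.

We consider rules that access a symmetric black-box learner only through fits with at most $r$ training environments deleted. Such a rule is *consistent* if it is asymptotically contained in the oracle interval around the full-sample fit. This is required along every sequence of problems with i.i.d. environments, deletion instability tending to zero at any rate, and residual quantiles satisfying two continuity conditions.

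For $r=1$, no rule, randomized or not, is both valid and consistent, even if validity is required only for i.i.d. environments. For $r=2$, we construct a randomized rule that is consistent and is valid in finite samples for exchangeable environments with arbitrary internal dependence. It takes no stability bound as input and can be run with no more fits than the jackknife. Both results hold for any common environment size, which may grow with the sample. Size one is ordinary predictive inference.

## 1 Introduction and problem statement

Duchi, Gupta, Jiang, and Sur [5] ask for intervals that cover a $1-\alpha$ fraction of a new environment with probability at least $1-\delta$. Their jackknife-minmax method does this while training on all but one environment. Its width is governed by the most extreme fitted predictions, and they ask whether quantiles could be used instead.

The manuscript [6] settles this question for jackknife+ endpoint quantiles. With inner level $a$ and outer level $b$, asymptotic validity requires exactly $a/\alpha+2b/\delta\le1$. The resulting loss is incurred even by a learner that ignores its training data. The same manuscript recovers the nominal levels by inflating the interval, but that guarantee rests on a known stability bound.

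One would like a single rule with both properties. Its coverage should need no stability assumption, and its interval should approach the ideal one whenever the learner is in fact stable. Since the refitted models are available for inspection, it is natural to expect that some leave-one-out rule can measure their disagreement and adapt. We show that none can, and that one more deletion is enough.

- **An impossibility theorem for one deletion.** Theorem 3.1 covers every rule that uses the data, external randomness, and finitely many evaluations of the full and leave-one-out fits. If the rule is valid for i.i.d. environments, it is inconsistent along some stable sequence of problems. The problem in this sequence changes with the sample size.

- **Finite-sample coverage with two deletions.** Theorem 3.2 gives a randomized leave-two-out rule that is valid for all exchangeable environments and symmetric learners. It uses the nominal inner and outer ranks. With a probability computed from the training data, it switches to a larger radius.

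- **Consistency at any rate of stability.** Theorem 3.3 shows that this rule converges to the oracle interval and that its failure probability tends to $\delta$. The assumptions are i.i.d. environments, vanishing average instability, and the continuity conditions of Section 2.3.

**Proof architecture.** Treat each of the $N$ environments in turn as the test environment. Suppose the nominal ranks allow $x$ more failures than $\lfloor\delta N\rfloor$. Then on the order of $x$ failing labels must each underestimate the scores of on the order of $x$ others. With two deletions, every third label has its own fit for each such pair. We show that most labels detect a constant fraction of the pattern, and that their switching probabilities add up to at least $x$.

With one deletion, only the two labels in a pair observe its fit. We reproduce this concealment under i.i.d. sampling with a Poisson family of random covariate sets.

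## 2 Setup and deletion depth

We specify the coverage target, the permitted access to the learner, and the meaning of consistency. The levels $\alpha,\delta\in(0,1)$ are fixed throughout.

### 2.1 Blocks, learners, and validity

Put $N:=m+1$. Environment $i$ is a block $Z_i=((X^i_u,Y^i_u))_{u=1}^n$ with real responses. Blocks $1,\dots,m$ form the training sample and block $N$ is the test block. The size $n$ may depend on $m$, and dependence inside a block is unrestricted. Covariates lie in a standard Borel space, which is $[0,1]$ in the impossibility theorem.

A learner $\mathcal A$ is a jointly measurable map from finite lists of blocks to real-valued predictors, invariant under reordering of the list. Its fit on all training blocks is $\widehat f$. Deleting block $k$, or blocks $k$ and $l$, gives $\widehat f_{-k}$ or $\widehat f_{-kl}$.

Write $v_{[r]}$ for the $r$th largest entry of a list $v$, with $v_{[0]}:=+\infty$, and set

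$$F:=\lfloor\alpha n\rfloor+1,\qquad D:=\lfloor\delta N\rfloor .$$

A rule returns a set $C_u$ for each test coordinate. It *fails* if $Y^N_u\notin C_u$ for at least $F$ coordinates. It is *valid* for a class of data laws if its failure probability is at most $\delta$ for every law in the class and every learner.

### 2.2 Rules of bounded deletion depth

A rule has *depth* $r$ if it accesses the learner only by fitting it with at most $r$ training blocks deleted and evaluating these fits at finitely many covariates. The evaluation points may be chosen adaptively. Otherwise the rule is an arbitrary measurable function of the training blocks, the test covariates, and independent randomness.

The jackknife, jackknife+, and jackknife-minmax have depth one. So does any variant that chooses its ranks, weights, or inflation from the leave-one-out predictions.

### 2.3 Stable sequences and consistency

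Fix a continuous, strictly increasing, concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. Define

$$d(f,g):=\frac1n\sum_{u=1}^n\psi\big(|f(X^N_u)-g(X^N_u)|\big).$$

The choice $\psi(t)=t/(1+t)$ measures stability in probability, and $\psi(t)=t$ measures it in mean absolute value. Since $\psi$ is subadditive, $d$ obeys the triangle inequality.

Let $e_u:=|Y^N_u-\widehat f(X^N_u)|$ and $T:=e_{[F]}$. A sequence of laws and learners indexed by $m$ is *regular* if its blocks are i.i.d. and the following conditions hold as $m\to\infty$.

**(R1) Stability.** $\mathbb E\,d(\widehat f,\widehat f_{-1})+\mathbb E\,d(\widehat f_{-1},\widehat f_{-12})\to0$.

**(R2) Continuity across environments.** For some continuous distribution function $G$,
$$\sup_z\big|\mathbb P\{T\le z\mid Z_1,\dots,Z_m\}-G(z)\big|\to0$$
in probability, and $G(q)=1-\delta$ has a unique solution $q$.

**(R3) Continuity in the inner rank.** If $t_m\in\{1,\dots,n\}$ and $(t_m-F)/n\to0$, then $e_{[t_m]}-T\to0$ in probability.

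Condition (R3) is automatic for bounded $n$. The *oracle interval* is $[\widehat f(x)-q,\widehat f(x)+q]$. It fails exactly when $T>q$, an event whose probability tends to $\delta$.

A rule is *consistent along* a regular sequence if, for every $\varepsilon>0$,

$$\frac1n\sum_{u=1}^n\mathbb P\Big\{C_u\not\subseteq\big[\widehat f(X^N_u)-q-\varepsilon,\ \widehat f(X^N_u)+q+\varepsilon\big]\Big\}\longrightarrow0. \tag{2.1}$$

It is *consistent* if this holds along every regular sequence.

**Problem 2.1.** Decide whether a valid and consistent rule of bounded depth exists, and find the smallest possible depth.

## 3 The deletion-depth threshold

The answer to Problem 2.1 is two. We state the lower bound first. A *table learner* is one whose prediction at a covariate absent from the training sample does not depend on that sample.

**Theorem 3.1 (One deletion is not enough).** *Fix any sequence of block sizes. No depth-one rule is both valid for i.i.d. blocks and consistent.*

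*More precisely, suppose a depth-one rule is valid for i.i.d. blocks and consistent along all regular sequences of table learners. For every $\Lambda>0$ there is a regular sequence with*

$$G=(1-\delta)\,\mathrm{Unif}[0,1]+\delta\,\mathrm{Unif}[1,1+\Lambda],\qquad q=1,$$

*along which the rule is inconsistent and*

$$\mathbb P\{T>q\text{ and the rule fails}\}\longrightarrow0. \tag{3.1}$$

Thus a rule that is efficient for table learners must, for some stable learner, cover almost all the environments that the oracle misses. Their residuals can be arbitrarily large compared with the oracle radius.

### 3.1 The audited leave-two-out rule

Let $m\ge2$. If $D=0$, return $\mathbb R$. Otherwise put

$$\gamma:=\frac{D}{100m}.$$

For a list of $m-1$ numbers, let $\operatorname{top}$ denote its $(\lfloor\gamma(m-1)\rfloor+1)$th largest entry. For distinct $k,l\le m$, define

$$e_{ku}(l):=\big|Y^k_u-\widehat f_{-kl}(X^k_u)\big|,\qquad R_k(l):=\big(e_{k1}(l),\dots,e_{kn}(l)\big)_{[F]}.$$

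**Step 1: the envelope.** At a covariate $x$, discard the $\lfloor\frac\gamma2\binom m2\rfloor$ smallest of the predictions $\widehat f_{-kl}(x)$, $k<l$, and equally many of the largest. Let $f^-(x)$ and $f^+(x)$ be the remaining extremes, and write

$$\mathcal I_t(x):=[f^-(x)-t,\ f^+(x)+t],\qquad \mathcal I_\infty(x):=\mathbb R.$$

**Step 2: the nominal radius.** Set

$$S_k:=\operatorname*{top}_{l\ne k}R_k(l),\qquad Q:=S_{[D]}.$$

**Step 3: pessimistic scores.** For each training block, set

$$\bar e_{ku}:=\operatorname*{top}_{l\neq k}e_{ku}(l),\qquad V_k:=\frac1{m-1}\sum_{l\ne k}\sum_{u=1}^n\big(\psi(\bar e_{ku})-\psi(e_{ku}(l))\big)_+,$$

$$U_k:=\sup\Big\{t\ge0:\ \sum_{r=1}^F\big(\psi(t)-\psi(\bar e_{k[r]})\big)_+\le\frac{2V_k}{\gamma}\Big\}\in[0,\infty]. \tag{3.2}$$

Here $\bar e_{k[r]}$ is the $r$th largest of $\bar e_{k1},\dots,\bar e_{kn}$. The score $U_k$ is the level to which $F$ residuals can be raised with a budget proportional to the observed disagreement among fits.

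**Step 4: the audit.** For each $l\le m$, let

$$\Delta_l:=\max_{t\in\mathbb R}\#\{k\ne l:\ R_k(l)\le t<U_k\}.$$

Let $h$ be the largest integer such that at least $h$ of the $\Delta_l$ are at least $h$. Put

$$\pi:=\frac{16(h+1)}{16(h+1)+D},\qquad Q':=\max\{Q,\ U_{[\lfloor D/5\rfloor]}\}.$$

Toss one coin for the whole test block. Return $\mathcal I_{Q'}$ with probability $\pi$, and $\mathcal I_Q$ otherwise.

### 3.2 Coverage and consistency

**Theorem 3.2 (Finite-sample coverage).** *For all $m\ge2$ and $n\ge1$, every exchangeable law of the $N$ blocks, and every symmetric learner, the audited rule fails with probability at most $\lfloor\delta N\rfloor/N$. The probability includes the coin toss.*

**Theorem 3.3 (Convergence to the oracle).** *Along every regular sequence, $Q\to q$ and $\pi\to0$ in probability, and*

$$\mathbb E\,d(f^-,\widehat f)+\mathbb E\,d(f^+,\widehat f)\longrightarrow0.$$

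*The audited rule is therefore consistent. Its failure probability tends to $\delta$.*

**Corollary 3.4 (Exact depth).** *Among possibly randomized rules, the smallest depth that permits both validity and consistency is two. This holds whether validity is required for i.i.d. blocks or for all exchangeable blocks.*

## 4 Coverage bound

We fix all $N$ blocks and bound the sum of their hypothetical failure probabilities. The first lemma converts missed coordinates into large pessimistic scores. The next two control the larger interval and the audit. The case $D=0$ is trivial, so assume $D\ge1$.

For distinct $j,k,l\in\{1,\dots,N\}$, let $e_{ku}(j,l)$ be the residual at coordinate $u$ of block $k$ under the fit omitting $\{j,k,l\}$. Let $R_k(j,l)$ be the $F$th largest of these residuals. Both quantities are symmetric in $j$ and $l$.

When $j$ is the test label, the rule computes quantities that we denote by $S^j_k$, $\bar e^j_{ku}$, $V^j_k$, $U^j_k$, $\Delta^j_l$, $Q_j$, $Q'_j$, $h_j$, $\pi_j$, and $\mathcal I^j_t$. Let $E$ and $E'$ be the sets of labels that fail with their nominal and larger radii, respectively. Then $E'\subseteq E$.

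**Lemma 4.1 (A failure is visible to most labels).** *Suppose $0\le t<\infty$ and $\mathcal I^k_t$ misses at least $F$ responses of block $k$. Then $U^j_k>t$ for all but at most $5\gamma m$ labels $j\ne k$.*

*Proof.* We compare the amount by which one label underestimates the missed residuals with the disagreement observed by the other labels.

Choose a set $J$ of $F$ missed coordinates. The intervals are closed, so these coordinates are still missed at some radius $t'>t$. For $(u,z)\in J\times[0,t']$, form a graph on the $m$ labels other than $k$ by joining $j$ and $l$ when $e_{ku}(j,l)\le z$. Every edge corresponds to a prediction discarded on the side where the response lies. The graph therefore has at most $\frac\gamma2\binom m2$ edges.

Let $B_{u,z}:=\{j:\bar e^j_{ku}\le z\}$. Each member of $B_{u,z}$ has at most $\gamma(m-1)$ non-neighbors other than itself. Summing degrees gives

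$$|B_{u,z}|(1-\gamma)(m-1)\le\gamma\binom m2,\qquad\text{so}\qquad |B_{u,z}|\le\gamma m.$$

Equip $J\times[0,t']$ with the product $\nu$ of counting measure and the Stieltjes measure $d\psi$. Define

$$a_j:=\nu\{(u,z):j\in B_{u,z}\}=\sum_{u\in J}\big(\psi(t')-\psi(\bar e^j_{ku})\big)_+,\qquad A:=\sum_{j\neq k}a_j,$$

$$v_j:=\int\mathbf 1\{j\notin B_{u,z}\}\,\#\{l\in B_{u,z}:l\text{ is adjacent to }j\}\,d\nu .$$

A label $l$ counted in $v_j$ satisfies $e_{ku}(j,l)\le z<\bar e^j_{ku}$. Hence

$$v_j\le(m-1)V^j_k. \tag{4.1}$$

Also $v_j\le\int|B_{u,z}|\,d\nu=A$. For fixed $(u,z)$ and $l\in B_{u,z}$, at most $2\gamma m$ labels either belong to $B_{u,z}$ or are not adjacent to $l$. Consequently

$$\sum_{j\ne k}(A-v_j)\le2\gamma mA.$$

Suppose $A>0$. By Markov's inequality, at most $\gamma m$ labels have $a_j>A/(\gamma m)$, and at most $4\gamma m$ have $v_j<A/2$. For every other label, (4.1) gives

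$$a_j\le\frac{2v_j}{\gamma m}\le\frac{2V^j_k}{\gamma}.$$

If $A=0$, then $a_j\le2V^j_k/\gamma$ holds for every label.

Replacing $J$ by the $F$ coordinates with the largest $\bar e^j_{ku}$ can only decrease the sum defining $a_j$. Thus (3.2) gives $U^j_k\ge t'>t$ for each of these labels. □

**Lemma 4.2 (The larger interval leaves a reserve).** *We have $|E'|\le D/2$.*

*Proof.* Assume $g:=|E'|>0$. Every member of $E'$ has a finite radius $Q'_i$, so $\lfloor D/5\rfloor\ge1$. Order $E'$ by nondecreasing $Q'_i$, and consider $i$ preceding $k$.

If $U^i_k>Q'_k$, then $U^i_k>Q'_i$. For fixed $i$, this happens for at most $\lfloor D/5\rfloor-1$ labels $k$. For fixed $k$, Lemma 4.1 shows that $U^i_k\le Q'_k$ for at most $5\gamma m$ labels $i$. Counting pairs yields

$$\binom g2\le g\big(D/5-1+5\gamma m\big).$$

Hence $g\le2D/5+10\gamma m=D/2$. □

The next lemma is where the second deletion turns an excess of failures into something observable.

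**Lemma 4.3 (Most labels detect an excess).** *If $|E|=D+x$ with $x\ge1$, then $h_j+1\ge x/4$ for all but at most $D/4$ labels $j$.*

*Proof.* We select a square array of underestimated scores and show that most labels see enough of it.

Put $s:=\lceil x/2\rceil$, and let $I$ consist of $s$ members of $E$ with the smallest nominal radii. For $i\in I$, at most $D-1$ labels $k$ satisfy $S^i_k>Q_i$. Since

$$|E\setminus I|-(D-1)=x-s+1\ge s,$$

we can choose $K_i\subseteq E\setminus I$ of size $s$ such that

$$S^i_k\le Q_i\le Q_k\qquad(k\in K_i).$$

This gives $s^2$ selected pairs $(i,k)$.

Say that $j\notin\{i,k\}$ *spoils* a selected pair if $R_k(i,j)>Q_i$ or $U^j_k\le Q_k$. The definition of $S^i_k$ allows at most $\gamma m$ labels of the first kind. Since $k\in E$, Lemma 4.1 allows at most $5\gamma m$ of the second. Therefore at most $24\gamma m\le D/4$ labels spoil more than $s^2/4$ pairs.

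Fix any other label $j$. For more than $s/2$ indices $i\in I$, it spoils at most $s/2$ of the pairs $(i,k)$. If such an index differs from $j$, then at least $\lceil s/2\rceil-1$ labels $k\in K_i\setminus\{j\}$ satisfy

$$R_k(j,i)\le Q_i\le Q_k<U^j_k.$$

Taking $t=Q_i$ in the audit gives $\Delta^j_i\ge\lceil s/2\rceil-1$. This holds for at least $\lceil s/2\rceil-1$ indices $i\ne j$. Thus $h_j+1\ge s/2\ge x/4$. □

*Proof of Theorem 3.2.* Given the blocks, label $j$ fails with probability

$$p_j=(1-\pi_j)\mathbf 1\{j\in E\}+\pi_j\mathbf 1\{j\in E'\}.$$

We claim that

$$\sum_{j=1}^Np_j=|E|-\sum_{j\in E\setminus E'}\pi_j\le D. \tag{4.2}$$

This is immediate if $|E|\le D$. Otherwise write $|E|=D+x$. By Lemmas 4.2 and 4.3, at least $x+D/4$ members of $E\setminus E'$ satisfy $h_j+1\ge x/4$. Each of them has

$$\pi_j\ge\frac{4x}{4x+D}=\frac{x}{x+D/4}.$$

Their switching probabilities sum to at least $x$, which proves (4.2).

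The rule and the learner are symmetric in the training blocks. Exchangeability therefore gives all $p_j$ the same expectation, and $\mathbb Ep_N\le D/N$. □

## 5 Convergence to the oracle

We compare the quantities in the rule with one reference score per block. A deterministic bound first shows how such a comparison controls the audit.

**Lemma 5.1 (Size of the audit).** *Let $T_1,\dots,T_m$ be real numbers and let $\varepsilon>0$. Let $M_\varepsilon$ be the largest number of them in an interval of length $2\varepsilon$. Let $B_\varepsilon$ count the ordered pairs $k\ne l$ with $R_k(l)<T_k-\varepsilon$ or $U_k>T_k+\varepsilon$. Then*

$$h\le M_\varepsilon+\sqrt{B_\varepsilon}.$$

*Proof.* If $R_k(l)\le t<U_k$ and $(k,l)$ is not counted by $B_\varepsilon$, then $|T_k-t|\le\varepsilon$. Each $l$ with $\Delta_l\ge h$ therefore contributes at least $h-M_\varepsilon$ counted pairs. When $h>M_\varepsilon$, this gives $(h-M_\varepsilon)^2\le h(h-M_\varepsilon)\le B_\varepsilon$. □

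Now fix a regular sequence. Then $\gamma\to\delta/100$, and (R1) gives

$$\beta:=\mathbb E\,d(\widehat f,\widehat f_{-12})\to0.$$

Let $e_{ku}$ be the residual of block $k$ under the fit on all other $m$ blocks, including block $N$. Put $T_k:=e_{k[F]}$. By exchangeability, (R2) and (R3) apply to these residuals, with conditioning on all blocks other than $k$.

**Lemma 5.2 (The scores track their references).** *For fixed distinct $k,l$, both $R_k(l)-T_k$ and $S_k-T_k$ tend to zero in probability. For every $\varepsilon>0$, $\mathbb P\{U_k>T_k+\varepsilon\}\to0$.*

*Proof.* Exchangeability gives

$$\mathbb E\,\frac1n\sum_u\psi\big(|e_{ku}(l)-e_{ku}|\big)\le\beta.$$

At least a $\gamma$ fraction of a list lies weakly on each side of its $\operatorname{top}$. Hence $\psi(|\bar e_{ku}-e_{ku}|)$ is at most $\gamma^{-1}$ times the average over $l$ of $\psi(|e_{ku}(l)-e_{ku}|)$. Together with subadditivity, this yields

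$$\mathbb E\,\frac1n\sum_u\psi\big(|\bar e_{ku}-e_{ku}|\big)\le\frac\beta\gamma,\qquad \mathbb EV_k\le\frac{2n\beta}{\gamma}. \tag{5.1}$$

Choose $\eta\to0$ slowly enough that $\beta/(\eta\psi(\eta))\to0$, and put $w:=\lfloor\eta n\rfloor$. For large $m$, all ranks from $F-2w$ to $F+w$ lie in $\{1,\dots,n\}$.

Let $e'$ be any random vector with $\mathbb E\,n^{-1}\sum_u\psi(|e'_u-e_{ku}|)=O(\beta)$. By Markov's inequality, with probability tending to one, at most $w$ coordinates have $|e'_u-e_{ku}|>\eta$. On that event,

$$e_{k[r+w]}-\eta\le e'_{[r]}\le e_{k[r-w]}+\eta\qquad(r\in\{F-w,F\}).$$

Condition (R3) now gives

$$e'_{[F]}=T_k+o_{\mathbb P}(1),\qquad e'_{[F-w]}=T_k+o_{\mathbb P}(1). \tag{5.2}$$

Taking $e'_u=e_{ku}(l)$ proves the assertion about $R_k(l)$. If $|S_k-T_k|>\varepsilon$, then $|R_k(l)-T_k|>\varepsilon$ for at least a $\gamma$ fraction of the indices $l$. Markov's inequality proves the assertion about $S_k$.

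Finally take $e'_u=\bar e_{ku}$. With probability tending to one, the $w+1>\eta n$ entries of ranks $F-w,\dots,F$ are at most $T_k+\varepsilon/2$. At $t=T_k+\varepsilon$, the sum in (3.2) is then at least

$$\eta n\big(\psi(T_k+\varepsilon)-\psi(T_k+\varepsilon/2)\big).$$

The bracket is bounded away from zero in probability, because $T_k$ is tight and $\psi$ is continuous and strictly increasing. By (5.1), $2V_k/\gamma=o_{\mathbb P}(\eta n)$. The sum in (3.2) is nondecreasing in $t$, so $U_k\le T_k+\varepsilon$ with probability tending to one. □

**Lemma 5.3 (Empirical law of the references).** *The empirical distribution function of $T_1,\dots,T_m$ converges uniformly to $G$ in probability.*

*Proof.* We use the second-moment argument of Rogers and Wagner [13]. Let $\chi$ be bounded and Lipschitz, and let $\mathcal F$ be generated by $Z_3,\dots,Z_m$. Given $\mathcal F$, the scores $R_1(2)$ and $R_2(1)$ are i.i.d.

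Condition (R2) and the tower property give $\mathbb E[\chi(T_1)\mid\mathcal F]\to\int\chi\,dG$ in $L^1$. By Lemma 5.2, the same holds with $R_1(2)$ in place of $T_1$. Therefore

$$\mathbb E\chi(T_1)\chi(T_2)=\mathbb E\big[\mathbb E[\chi(R_1(2))\mid\mathcal F]^2\big]+o(1)\longrightarrow\Big(\int\chi\,dG\Big)^2.$$

It follows that $m^{-1}\sum_k\chi(T_k)\to\int\chi\,dG$ in $L^2$. This is weak convergence in probability, and continuity of $G$ makes it uniform. □

*Proof of Theorem 3.3.* By Lemma 5.2 and symmetry, the fraction of indices with $|S_k-T_k|>\varepsilon$ tends to zero in probability. Lemma 5.3 then shows that the empirical law of the $S_k$ converges to $G$. Since $D/m\to\delta$ and the quantile is unique, $Q\to q$.

Likewise $B_\varepsilon/m^2\to0$ in probability. Lemmas 5.1 and 5.3 give

$$\frac hm\le\sup_z\big(G(z+2\varepsilon)-G(z)\big)+o_{\mathbb P}(1).$$

Letting $\varepsilon\downarrow0$ shows that $h/m\to0$, and hence $\pi\to0$.

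At least a $\gamma/2$ fraction of the predictions lies weakly on each side of either envelope endpoint. Thus $\mathbb E\,d(f^\pm,\widehat f)\le2\beta/\gamma\to0$. These three limits imply (2.1).

For the last assertion, let $e'_u$ be the distance from $Y^N_u$ to $[f^-(X^N_u),f^+(X^N_u)]$. The envelope bound allows the argument for (5.2) to be applied to block $N$, giving $e'_{[F]}-T\to0$ in probability. The nominal interval fails exactly when $e'_{[F]}>Q$. Its failure probability therefore tends to $1-G(q)=\delta$, and the larger interval is used with vanishing probability. □

## 6 Matching construction

We now prove Theorem 3.1. We place a prior on problems and make the rule's observations agree, on suitable events, with its observations in regular problems. Probabilities in this section include the prior. Validity holds for every realization, so it also holds on average.

### 6.1 Random problems and table learners

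Draw $m^3$ support points independently and uniformly from $[0,1]$. Give each point $x$ an independent response $\mu(x)$ from any fixed distribution. A block consists of $n$ copies of $(x,\mu(x))$, with $x$ uniform on the support. For each realization of the problem, the blocks are i.i.d. and (R3) holds. Write $X_i$ for the covariate of block $i$.

Every learner below predicts zero off the support and predicts $\mu(x)$ at support points in its training sample. At any other support point it predicts $\mu(x)$ minus a bounded nonnegative residual.

Evaluations at unobserved covariates give the rule no information. To see this, run the rule with the answer zero at every such covariate. Its finitely many queries are independent of the locations of the unobserved support points, and so miss them almost surely. This run therefore coincides with the actual one.

Let $\mathcal N$ be the event that $X_1,\dots,X_N$ are distinct. Its complement has probability at most $N^2/m^3\to0$. On $\mathcal N$, the rule's information consists of the training data, $X_N$, the $m$ leave-one-out residuals, and the $m+1$ predictions at $X_N$. Call this information its *view*.

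Let $H$ be a continuous distribution function supported on a bounded subset of $[0,\infty)$, with unique $(1-\delta)$-quantile $q_H$. The random problem $\mathrm{Tab}(H)$ assigns each support point one independent residual from $H$. That residual is used whenever the point is absent from the training sample.

**Lemma 6.1 (Behavior on random tables).** *If a rule is consistent along all regular sequences of table learners, then under $\mathrm{Tab}(H)$,*

$$\mathbb P\{T>q_H\text{ and the rule does not fail}\}\longrightarrow0.$$

*Proof.* For a realization $\omega$, let $a_m(\omega)$ be the expression in (R1) plus the expected supremum in (R2), with $G=H$. The fits differ at $X_N$ only when $X_N$ is a training covariate. The empirical law of the table converges to $H$. Hence $\mathbb Ea_m\to0$.

Fix $\varepsilon>0$, and let $c_m(\omega)$ be the left side of (2.1). The event $\{a_m\le\sqrt{\mathbb Ea_m}\}$ has probability tending to one. If $\mathbb Ec_m$ did not tend to zero, we could choose realizations $\omega_m$ in these events with $c_m(\omega_m)$ bounded away from zero along a subsequence. They would form a regular sequence of table learners violating consistency. Thus $\mathbb Ec_m\to0$.

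All test responses in a block coincide. If $T>q_H+\varepsilon$ and the rule does not fail, at least a $1-\alpha$ fraction of its sets violate the containment in (2.1). This event has probability at most $\mathbb Ec_m/(1-\alpha)\to0$. Let $\varepsilon\downarrow0$ and use continuity of $H$. □

### 6.2 A learner built from avoiding sets

Fix $\rho\in(0,1/2]$ and $\kappa\in(0,\delta]$. Give each support point an independent variable $\zeta(x)\sim\mathrm{Unif}[0,1]$ and an independent type. It is *ordinary* with probability $1-\delta$, a *fixed outlier* with probability $\delta-\kappa$, and a *sensitive outlier* with probability $\kappa$.

Independently draw a Poisson number, with mean $\rho(1+\rho)^N$, of random subsets of the support. Each subset includes each point independently with probability $\rho/(1+\rho)$.

Let $W$ be the set of covariates on which the learner is trained, and let $x\notin W$ be a support point. Call $x$ *marked* if some random subset avoids $W$ and contains $x$. Call it *flagged* if some random subset avoids both $W$ and $x$. Its residual is

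$$\begin{cases}
\zeta(x),&\text{ordinary and unmarked, or sensitive and flagged},\\
1+\rho\,\zeta(x),&\text{ordinary and marked},\\
1+\rho+\Lambda\zeta(x),&\text{a fixed outlier, or sensitive and unflagged}.
\end{cases} \tag{6.1}$$

Each realization defines a deterministic symmetric learner. We call the three ranges in (6.1) the *center*, the *strip*, and the *tail*.

Condition on $\mathcal N$. For $J\subseteq\{1,\dots,N\}$, let $\xi_J$ indicate that some random subset meets $\{X_1,\dots,X_N\}$ in exactly $\{X_j:j\in J\}$. Poisson thinning shows that these indicators are independent, with

$$\mathbb P\{\xi_J=1\}=1-\exp\big(-\rho^{1+|J|}\big). \tag{6.2}$$

They are also independent of the covariates, responses, types, and variables $\zeta$. The relevant marks and flags are as follows.

| Evaluation | Marked when | Flagged when |
|---|---|---|
| $\widehat f_{-k}$ at $X_k$ | $\xi_{\{k\}}\vee\xi_{\{k,N\}}=1$ | $\xi_\varnothing\vee\xi_{\{N\}}=1$ |
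| $\widehat f_{-k}$ at $X_N$ | $\xi_{\{N\}}\vee\xi_{\{k,N\}}=1$ | $\xi_\varnothing\vee\xi_{\{k\}}=1$ |
| $\widehat f$ at $X_N$ | $\xi_{\{N\}}=1$ | $\xi_\varnothing=1$ |

Thus $\xi_{\{N\}}=1$ flags every calibration point and marks the test point in every fit. The calibration residuals move down while an ordinary test residual moves up, and the predictions at that test point still agree.

*Proof of Theorem 3.1.* We first choose $\kappa$ so that two kinds of stable-looking views nearly exhaust the failure allowance. We then transfer the resulting restriction on a third kind of view to a regular sequence.

Put

$$p:=1-e^{-\rho^2-\rho^3},\qquad p_1:=1-e^{-\rho^2},\qquad \kappa:=(1-\delta)p,$$

with $\rho$ small enough that $\kappa<\delta$. Keep $\rho$ fixed, and continue to condition on $\mathcal N$.

Given $\xi_\varnothing$, $\xi_{\{N\}}$, and the attributes of the test point, the leave-one-out residuals are i.i.d. and independent of the covariates and responses. Their law is $H_b$, where $b:=\xi_\varnothing\vee\xi_{\{N\}}$. It is uniform on each of the three ranges, with the following masses.

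| Law | Center | Strip | Tail | $(1-\delta)$-quantile |
|---|---|---|---|---|
| $H_0$ | $1-\delta-\kappa$ | $\kappa$ | $\delta$ | $1+\rho$ |
| $H_1$ | $1-\delta$ | $\kappa$ | $\delta-\kappa$ | $1$ |

Both quantiles are unique. Consider three disjoint events.

*Event 1: the test point is a fixed outlier.* This has probability $\delta-\kappa$. All predictions at $X_N$ agree, and their residual is uniform on the tail. Given $b$, the joint law of the view and the test response is the same as under $\mathrm{Tab}(H_b)$, conditioned on $\mathcal N$ and on $T$ lying in the tail. That conditioning event has probability bounded away from zero. By Lemma 6.1, the conditional failure probability tends to one.

*Event 2: the test point is ordinary and $\xi_{\{N\}}=1$.* This has probability $(1-\delta)p_1$. Now $b=1$, all predictions at $X_N$ agree, and their residual is uniform on the strip. The joint law is that of $\mathrm{Tab}(H_1)$, conditioned on $\mathcal N$ and on $T$ lying in the strip. The strip lies above the quantile of $H_1$, so the conditional failure probability again tends to one.

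*Event 3: the test point is sensitive and $b=0$.* This has probability $\kappa e^{-\rho-\rho^2}$. Denote the conditional failure probability by $\theta_m(\rho)$.

Since $\mathbb P(\mathcal N)\to1$, validity implies

$$\delta\ \ge\ \delta-\kappa+(1-\delta)p_1+\kappa e^{-\rho-\rho^2}\limsup_m\theta_m(\rho).$$

We have $p-p_1\le\rho^3e^{-\rho^2}$ and $p\ge p_1\ge\rho^2e^{-\rho^2}$. Therefore

$$\limsup_m\theta_m(\rho)\le e^{\rho+\rho^2}\,\frac{p-p_1}{p}\le3\rho. \tag{6.3}$$

The conditional law of the view and test response on Event 3 does not depend on $\kappa$. Indeed, when $b=0$, the two outlier types have identical calibration residuals. The predictions at a sensitive test point depend only on its own attributes and on the indicators $\xi_J$. Hence $\theta_m(\rho)$ is unchanged if we replace $\kappa$ by $\delta$.

By (6.3), we can choose $\rho_m\to0$ slowly enough that $\theta_m(\rho_m)\to0$. Consider the random problems with $\rho=\rho_m$ and $\kappa=\delta$. By (6.2), the probability that $X_N$ is marked or flagged in any of $\widehat f$, $\widehat f_{-1}$, and $\widehat f_{-12}$ is at most

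$$\sum_{J\subseteq\{1,2,N\}}\rho_m^{1+|J|}+\mathbb P(\mathcal N^c)=\rho_m(1+\rho_m)^3+o(1)\longrightarrow0.$$

Outside this event and $\mathcal N^c$, all three fits use the unmarked, unflagged residual of $X_N$. These residuals are bounded. Their empirical law over the support converges uniformly to the distribution $G$ in the theorem. Thus the quantity $a_m$ from Lemma 6.1, now computed with this $G$, satisfies $\mathbb Ea_m\to0$.

On $\mathcal N\cap\{b=0\}$, the inequality $T>1$ forces Event 3. Consequently

$$\mathbb P\{T>1\text{ and the rule fails}\}\le\theta_m(\rho_m)+o(1)\longrightarrow0.$$

For each $m$, choose a realization at which $a_m$ plus the conditional probability of this event is no larger than its mean. These realizations form a regular sequence satisfying (3.1).

Along this sequence, $\mathbb P\{T>1\text{ and the rule does not fail}\}\to\delta$. The last paragraph of the proof of Lemma 6.1 shows that consistency would force this probability to zero. The rule is therefore inconsistent. □

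## 7 Extensions and consequences

The audited rule uses $\binom m2$ fits as stated. The separation between the two depths does not depend on this larger computational budget.

**Corollary 7.1 (No additional fits are needed).** *There is a randomized depth-two rule that uses at most $m$ fits, is valid for exchangeable blocks, and is consistent. The same holds with $m$ replaced by any budget of fits that tends to infinity.*

*Proof.* Choose $m_0\le m$ with $m_0\to\infty$ and $\binom{m_0}2$ within the budget. Apply the audited rule to the first $m_0$ blocks, keeping all other training blocks in every fit. Compute $D$ and $\gamma$ from $m_0$, and return $\mathbb R$ if $m_0<2$.

Conditional on the retained blocks, the $m_0$ active blocks and the test block are exchangeable, and the learner is symmetric in them. Theorem 3.2 gives validity.

Every fit still omits exactly two of the $m$ training blocks. Section 5 uses the number of active indices only through its divergence and the resulting limits of $D/m_0$ and $\gamma$. Its proof therefore applies with $k,l\le m_0$. □

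**Remark 7.2 (Unequal sizes).** Theorem 3.2 also holds for exchangeable blocks of random positive sizes $n_k$, using $F_k:=\lfloor\alpha n_k\rfloor+1$ for block $k$. Lemma 4.1 concerns one block at a time, and the remaining counts involve only labels.

**Remark 7.3 (A fixed split is not a substitute).** Take $n=1$ and standard Gaussian responses, and consider split conformal prediction with $r_m$ calibration points. If $r_m$ stays bounded, its radius does not converge to the oracle radius even for the zero learner. If $r_m\to\infty$, take the learner that predicts $(m-s)/r_m$ when trained on $s$ points. This sequence is regular, but the split interval is centered at one while the oracle is centered at zero. Its limiting radius is also larger than $q$.

## 8 Meaning, related work, and boundaries

We explain the difference between the two depths, compare the theorems with earlier work, and record their limits.

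### 8.1 What the threshold explains

In the augmented sample, a leave-one-out fit is observed by two labels. A small group can see misleadingly low calibration scores while most failing labels see predictions that agree perfectly. The only labels able to compensate are a few with slightly unstable predictions. Inequality (6.3) forces them to give up almost all their failures, however small the instability is.

A second deletion lets almost every label inspect each suspicious pair. The compensation can then be spread over a constant fraction of the failing labels, and each share tends to zero with the instability. The inner and outer penalties in [6] are exact for endpoint quantiles, but neither survives in the limit for the audited rule along regular sequences.

### 8.2 Relation to prior work

**Jackknife and multi-environment inference.** We take from Barber et al. [2] the method of augmenting the sample and counting failing labels. The coverage target comes from Duchi et al. [5], who also study consistency of their methods. The exact frontier and stability theorem of [6] motivated Problem 2.1. Lemma 4.1 serves the purpose of the coordinate–environment incidence count in [6], but charges the loss to observed disagreement instead of a smaller inner rank.

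Gasparin [8] obtains nominal jackknife+ coverage by randomizing its level over a range of about twice the target. That level remains random in the limit, even for a fixed predictor. Our randomization disappears along every regular sequence.

**Inference under stability.** Barber et al. [2, Theorem 5] prove near-nominal coverage for inflated intervals under a stability assumption. Their error has a square-root term analogous to the one in Lemma 5.1. Steinberger and Leeb [14] and Amann, Leeb, and Steinberger [1] establish asymptotic conditional validity for stable learners. Ndiaye [12] uses a known stability bound to approximate full conformal prediction. In these results, stability supports the nominal coverage claim. Here it is used only for efficiency.

**Black-box limits and double deletion.** Kim and Barber [9] and Luo and Barber [11] prove limits on black-box tests of stability and performance. Our treatment of finitely many queries follows the spirit of their arguments. The audit does not certify a population stability property, so it does not conflict with those limits. Bian and Barber [4] use rare training configurations to disprove training-conditional guarantees. The avoiding sets in Section 6 use rare configurations for a different purpose.

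Double deletion appears in nested cross-validation [3] and in the leave-two-out placebo test of Lei and Sudijono [10]. Randomized repair of a counting condition appears in conditional calibration [7]. To our knowledge, neither the impossibility of combining validity and consistency at depth one nor their simultaneous attainment at depth two appears in this literature.

### 8.3 Scope and open directions

Theorem 3.1 concerns consistency along all regular sequences, in which both the law and the learner may change with $m$. It does not exclude depth-one rules designed for a known rate of stability or for a stronger stability condition. It is stated for containment in the oracle interval, and we do not prove a version based on length alone. Full conformal prediction [15] refits on hypothetical responses and lies outside the access model.

The constants in the audited rule are conservative. Since $\pi\ge16/(16+D)$, the switching probability is small only when $\delta m$ is large. We make no claim of shorter intervals for a handful of environments. Better constants, optimal convergence rates, and the need for external randomization remain open. Conditions (R2) and (R3) are used only for consistency, and Theorem 3.2 permits arbitrary ties.

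## 9 Conclusion

Distribution-free coverage and convergence to the oracle along all regular sequences are compatible for a black-box learner. Among rules that delete a bounded number of environments, the required number is exactly two. With one deletion, validity forces inconsistency somewhere, even under i.i.d. sampling. With two, a randomized audit secures finite-sample coverage under exchangeability and costs nothing in the stable limit.
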